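# A discrete proof of the log-determinant bound for graphs with cycles

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the Wainwright–Jordan upper bound on the log partition function of a binary Markov random field. The established proof smooths the spins with continuous noise and then invokes the maximum entropy property of the multivariate Gaussian. Ours uses only finite sums: a two-line inequality for one spin is applied to each pivot of a Gram–Schmidt factorization. It yields the full theorem, with the constant $\pi e/2$ lowered to $4$. Finally, we show that the same argument identifies the best possible constant, which does not depend on the number of nodes or on the outer bound chosen for the marginal polytope.

**Keywords:** Markov random field; log partition function; entropy bound; log-determinant relaxation; chain rule; Gram–Schmidt orthogonalization.

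## 1 Introduction

The log partition function of a graphical model with cycles is in general hard to compute, which makes tractable upper bounds valuable. Wainwright and Jordan [8, Theorem 1] obtained one for binary models by maximizing a log-determinant over a relaxation of the marginal polytope. Their proof adds uniform noise to the spins, identifies the discrete entropy with a differential entropy, and compares the latter with that of a Gaussian. The smoothing device goes back to Massey and Willems; see Rioul [7], who also develops scalar alternatives based on Poisson summation. Later work [e.g., 2, 3] quotes the entropy bound with its original constant, and we know of no earlier proof of the theorem that avoids the Gaussian comparison.

The theorem concerns a finite sum, and this paper proves it without passing to the continuum. An entropy is a sum of conditional entropies, and a log-determinant is a sum of logarithms of pivots. We compare the two sums term by term. The comparison works because the diagonal shift $\frac13$ in the theorem survives triangular elimination: each pivot exceeds a mean squared prediction error by at least $\frac13$.

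The ingredients have precedents. The entropy estimate inside our Lemma 1 appears in Arıkan [1, Proposition 2]. Ordentlich and Shayevitz [6], extending an inequality of Wyner [9], used the chain rule to bound the entropy of a binary vector by sequential prediction errors. For Gaussian vectors, matching conditional entropies with Gram–Schmidt pivots is classical [e.g., 5]. Our contribution is to combine these ideas with the observation about the shift. None of these works is needed to check the proof.

## 2 Problem set-up

Let $\mathbf{x}\in\{-1,+1\}^n$, and let $\boldsymbol\phi(\mathbf{x})\in\mathbb{R}^d$ list the $d=n+\binom n2$ monomials $x_s$ and $x_sx_t$ with $s<t$. For $\theta\in\mathbb{R}^d$, the Ising model and its log partition function are

$$p(\mathbf{x};\theta)=\exp\{\langle\theta,\boldsymbol\phi(\mathbf{x})\rangle-\Phi(\theta)\},\qquad \Phi(\theta)=\log\sum_{\mathbf{x}}\exp\langle\theta,\boldsymbol\phi(\mathbf{x})\rangle. \tag{1}$$

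This is a model on the complete graph $K_n$, and other graphs correspond to vanishing couplings. Logarithms are natural, and $H$ denotes Shannon entropy.

### 2.1 Moments and marginal polytopes

The marginal polytope $\mathrm{MARG}(K_n)$ consists of the vectors $\mu=\mathbb{E}[\boldsymbol\phi(\mathbf{x})]$ arising from distributions on $\{-1,+1\}^n$. For any $\mu\in\mathbb{R}^d$, let $M_1[\mu]$ be the symmetric matrix indexed by $0,\dots,n$ with unit diagonal, with $(0,s)$ entry $\mu_s$, and with $(s,t)$ entry $\mu_{st}$ for $1\le s<t\le n$. Define

$$\mathrm{SDEF}_1(K_n)=\{\mu \mid M_1[\mu]\succeq0\},\qquad A[\mu]=M_1[\mu]+\tfrac13\,\mathrm{blkdiag}[0,I_n].$$

The matrix $A[\mu]$ is positive definite for $\mu\in\mathrm{SDEF}_1(K_n)$. Indeed, $a^TA[\mu]a$ is positive when one of $a_1,\dots,a_n$ is nonzero, and equals $a_0^2$ otherwise.

Set $x_0=1$. If $\mu=\mathbb{E}[\boldsymbol\phi(\mathbf{x})]$, then $M_1[\mu]$ has entries $\mathbb{E}[x_sx_t]$. It is therefore positive semidefinite, and

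$$a^TA[\mu]\,a=\mathbb{E}\Big[\Big(\sum_{t=0}^n a_tx_t\Big)^2\Big]+\frac13\sum_{t=1}^n a_t^2. \tag{2}$$

### 2.2 Two entropy identities

Let $\mathbf{x}$ have distribution $p(\cdot\,;\theta)$ and moment vector $\mu$, and write $x_{<s}=(x_1,\dots,x_{s-1})$. Taking expected logarithms in equation (1) and in the factorization $p(\mathbf{x})=\prod_s p(x_s\mid x_{<s})$ gives

$$\Phi(\theta)=\langle\theta,\mu\rangle+H(\mathbf{x}),\qquad H(\mathbf{x})=\sum_{s=1}^nH(x_s\mid x_{<s}). \tag{3}$$

## 3 Log-determinant relaxation

We first bound the entropy of one spin by the error of an arbitrary prediction, and then deduce the theorem.

### 3.1 Single-spin entropy bound

**Lemma 1.** *Let $y\in\{-1,+1\}$ take each value with positive probability. For every real $b$,*

$$H(y)\le\log2+\tfrac12\log\big(\mathbb{E}[(y-b)^2]+\tfrac13\big).$$

*Proof.* Let $q$ and $r=1-q$ be the two probabilities, so that $y$ has standard deviation $\sigma=2\sqrt{qr}$. By concavity of the logarithm,

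$$H(y)=2\Big(q\log\frac1{\sqrt q}+r\log\frac1{\sqrt r}\Big)\le2\log(\sqrt q+\sqrt r)=\log(1+\sigma).$$

Now use $(1+\sigma)^2=4(\sigma^2+\frac13)-3(\sigma-\frac13)^2$ and $\sigma^2\le\mathbb{E}[(y-b)^2]$. $\square$

### 3.2 Bound on the log partition function

**Theorem 1.** *Let $\mathrm{OUT}(K_n)$ be any set with $\mathrm{MARG}(K_n)\subseteq\mathrm{OUT}(K_n)\subseteq\mathrm{SDEF}_1(K_n)$. For every $\theta\in\mathbb{R}^d$,*

$$\Phi(\theta)\le\sup_{\mu\in\mathrm{OUT}(K_n)}\Big\{\langle\theta,\mu\rangle+\frac12\log\det\Big[M_1[\mu]+\frac13\,\mathrm{blkdiag}[0,I_n]\Big]\Big\}+\frac n2\log4. \tag{4}$$

**Remarks:** Theorem 1 of [8] is this inequality with $\frac n2\log\frac{\pi e}2$ as the last term. It follows from (4) because $\pi e>3\cdot\frac83=8$. The supremum is a maximum whenever $\mathrm{OUT}(K_n)$ is closed.

*Proof of Theorem 1.* Let $\mathbf{x}$ have distribution $p(\cdot\,;\theta)$ and moment vector $\mu$, and put $A=A[\mu]$. Apply Gram–Schmidt, without normalizing, to the standard basis $e_0,\dots,e_n$ in the inner product $u^TAv$. The resulting vectors are the rows of a lower triangular matrix $L$ with unit diagonal, and $LAL^T=\mathrm{diag}(\delta_0,\dots,\delta_n)$. Since $\delta_0=A_{00}=1$, we have $\det A=\delta_1\cdots\delta_n$.

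For $s\ge1$, put $b_s=-\sum_{t=0}^{s-1}L_{st}x_t$. Substituting row $s$ of $L$ into equation (2), and using $L_{ss}=1$, gives

$$\delta_s\ge\mathbb{E}[(x_s-b_s)^2]+\tfrac13. \tag{5}$$

Once $x_{<s}$ is fixed, $b_s$ is a constant, so Lemma 1 applies to the conditional distribution of $x_s$. Averaging over $x_{<s}$, and then using concavity of the logarithm and (5), we obtain

$$H(x_s\mid x_{<s})\le\log2+\tfrac12\,\mathbb{E}\log\Big(\mathbb{E}[(x_s-b_s)^2\mid x_{<s}]+\tfrac13\Big)\le\log2+\tfrac12\log\delta_s.$$

Summing over $s$ and applying (3) yields

$$\Phi(\theta)\le\langle\theta,\mu\rangle+\tfrac12\log\det A[\mu]+n\log2.$$

Since $\mu\in\mathrm{OUT}(K_n)$, this proves (4). $\square$

## 4 The optimal constant

This section is not needed for Theorem 1. It shows that the reduction to one spin loses nothing in the constant. Let $h(q)=-q\log q-(1-q)\log(1-q)$, and define

$$c^*=\max_{0\le q\le1}\ \frac{e^{2h(q)}}{4q(1-q)+\frac13}.$$

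The ratio is continuous and equals $3$ at $q=0,\frac12,1$, so the maximum is attained at some $q^*\in(0,1)$. Lemma 1 with $b=\mathbb{E}[y]$ gives $c^*\le4$. A numerical evaluation, which we do not use, gives $c^*\approx3.017$, compared with $\pi e/2\approx4.270$.

**Proposition 1 (Optimal constant).** *Fix $n\ge1$ and a set $\mathrm{OUT}(K_n)$ as in Theorem 1. Inequality (4), with $4$ replaced by $c>0$, holds for all $\theta$ if and only if $c\ge c^*$.*

*Proof.* By the definition of $c^*$ and the inequality $\sigma^2\le\mathbb{E}[(y-b)^2]$, Lemma 1 holds with $\frac12\log c^*$ in place of $\log2$. The proof of Theorem 1 then gives the bound for every $c\ge c^*$.

For the converse, write $F(\mu)=\frac12\log\det A[\mu]$. Let $\widehat p$ be the distribution of $n$ independent spins, each equal to $+1$ with probability $q^*$, and let $\widehat\mu$ be its moment vector. The Schur complement of the $(0,0)$ entry of $A[\widehat\mu]$ is $\big(4q^*(1-q^*)+\frac13\big)I_n$. Hence

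$$H(\widehat p)=n\,h(q^*)=F(\widehat\mu)+\frac n2\log c^*.$$

The function $F$ is concave and differentiable on the open convex set $\{\mu\mid A[\mu]\succ0\}$, which contains $\mathrm{OUT}(K_n)$. For $\theta=-\nabla F(\widehat\mu)$, the supremum in (4) is therefore attained at $\widehat\mu$. On the other hand, Jensen's inequality gives

$$\Phi(\theta)=\log\mathbb{E}_{\widehat p}\bigg[\frac{e^{\langle\theta,\boldsymbol\phi(\mathbf{x})\rangle}}{\widehat p(\mathbf{x})}\bigg]\ge\langle\theta,\widehat\mu\rangle+H(\widehat p)=\langle\theta,\widehat\mu\rangle+F(\widehat\mu)+\frac n2\log c^*.$$

The bound thus fails at this $\theta$ whenever $c<c^*$. $\square$

## 5 Discussion

We derived the log-determinant bound from concavity of the logarithm, the chain rule, one completed square and one triangular factorization. The argument of [8] quotes the Gaussian maximum entropy theorem [4]. The usual proof of that theorem already needs Jensen's inequality and a matrix factorization, together with the Gaussian integral and a multivariate change of variables. The argument of [8] further needs an auxiliary continuous vector, a lemma equating two kinds of entropy, a covariance computation and a Schur complement. In Section 3, Jensen's inequality and the factorization act directly on the spins, and the other steps disappear. We also replace conjugate duality by the first identity in (3), although that shortcut is equally available in the original proof.

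The smaller constant tightens the bound on $\Phi(\theta)$ by an amount proportional to $n$, and leaves the approximate marginals unchanged. The proof also shows that the shift $\frac13$, which arises in [8] from the variance of the noise, is a free parameter. For any $\lambda>0$ we have $(1+\sigma)^2\le(1+\frac1\lambda)(\sigma^2+\lambda)$, so the same proof gives (4) with $\frac13$ replaced by $\lambda$ and $4$ by $1+\frac1\lambda$.

Smoothing has the advantage of applying unchanged to integer-valued vectors, whereas our approach would need a replacement for Lemma 1 on larger alphabets. We leave open whether tuning $\lambda$ improves the approximate marginals in practice.
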